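\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\title{Independence and Higher Mutual Informations:\\ a Proof by Merging Two Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Baudot, Tapia, Bennequin and Goaillard \cite{BTBG} that $n$ finite random variables are independent exactly when their $2^n-n-1$ mutual informations of degree at least two vanish. We merge two of the variables into one and apply induction. Beyond Shannon's case $n=2$, the only computation is the identity $a-b-c+d=(a-b)+(a-c)-(a-d)$. No M\"obius inversion, binomial sum or total correlation is needed. We also give direct proofs of the two companion theorems of \cite{BTBG}: the information functions determine a binary law up to finitely many choices, and for arbitrary finite alphabets their gradients are generically independent. The second is read off the diagonal of a triangular matrix.
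\end{abstract}

\tableofcontents

\section{Introduction}

This note concerns the way statistical independence is recorded by information functions. We are given random variables $X_1,\dots,X_n$ with values in finite sets $E_1,\dots,E_n$, and their joint law $P$, which may have zeros. Any $k$ of the variables have a mutual information $I_k$, an alternating sum of joint entropies. For $k\geq3$ this number can take either sign, and it can vanish for dependent variables. Baudot, Tapia, Bennequin and Goaillard \cite[Theorem 2.2]{BTBG} proved that the simultaneous vanishing of all the $I_k$, $k\geq2$, nevertheless characterizes independence.

The case of two variables goes back to Shannon \cite{Shannon}. The higher functions are due to McGill \cite{McGill} and Hu \cite{Hu}, and Han \cite{Han75,Han78} studied their linear relations and their vanishing. Watanabe \cite{Watanabe} introduced the total correlation $G=\sum_iH(X_i)-H(X_1,\dots,X_n)$, which is zero exactly for independent variables. The proof in \cite{BTBG} reduces the theorem to this last fact by an induction and a binomial computation. A shorter reduction is provided by M\"obius inversion, in the form given by Bell \cite{Bell} and by Galas, Sakhanenko and Keller \cite{GSK}; see also \cite{Peltre,Menesse}. Related criteria, stated with conditioned informations, are due to Yeung, Lee and Ye \cite{YLY} and, in an abstract setting, to Lang, de Mulatier, Quax and Forr\'e \cite{Lang}.

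The observation made here is that the reduction can be skipped. The vanishing of all the higher informations survives when two variables are replaced by their joint variable, so one can argue by induction on this hypothesis itself. The identity responsible is classical. For three variables it is McGill's expression of the interaction, up to sign. In general it is an instance of Hu's correspondence between informations and sets, and it also follows from the recursions in \cite[Section 2.1]{BTBG}. We claim only its use as a proof of the theorem, which we have not seen elsewhere.

We first recall the definitions and prove the two facts we need. Second, we prove the independence criterion. Third, we treat the two theorems of \cite{BTBG} on coordinates. The Discussion compares these arguments with the earlier ones. No result of the works cited is assumed.

\section{Results}

\subsection{Entropy, information and merging}

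The entropy of a law $P$ on a finite set is $H(P)=-\sum_xP(x)\ln P(x)$, with $0\ln0=0$. Another base of logarithms would only rescale all the quantities below. Since $-t\ln t$ is strictly concave on $[0,1]$, the function $H$ is strictly concave on the closed simplex of laws. The entropy $H(X)$ of a variable is that of its law.

Put $[n]=\{1,\dots,n\}$. For $T\subset[n]$, let $X_T$ be the joint variable $(X_i)_{i\in T}$ and let $P_T$ be its law; thus $H(X_\emptyset)=0$. Commas form joint variables, and semicolons separate the entries of a list. The mutual information of a list of $k$ variables is
\begin{equation}\label{def}
I_k(X_1;\dots;X_k)=\sum_{T\subset[k]}(-1)^{|T|-1}H(X_T).
\end{equation}
We omit the index $k$ from now on.

\begin{lemma}[Shannon]\label{two}
Two variables $X,Y$ are independent if and only if $I(X;Y)=0$.
\end{lemma}

\begin{proof}
For each value $y$ of $Y$ with probability $q_y>0$, let $P^y$ be the law of $X$ given $Y=y$. The pair $(x,y)$ has probability $q_yP^y(x)$, so $H(X,Y)=H(Y)+\sum_yq_yH(P^y)$ and
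\[
I(X;Y)=H\Big(\sum_yq_yP^y\Big)-\sum_yq_yH(P^y).
\]
By strict concavity this is zero exactly when all the $P^y$ coincide, which is independence.
\end{proof}

\begin{lemma}[merging]\label{merging}
For two variables $X,Y$ and a list $Z=Z_1;\dots;Z_r$,
\begin{equation}\label{merge}
I(X;Y;Z)=I(X;Z)+I(Y;Z)-I\big((X,Y);Z\big).
\end{equation}
\end{lemma}

\begin{proof}
Expand by \eqref{def}, and group the terms according to the set $T\subset[r]$ of entries taken from $Z$. Let $a,b,c,d$ be the entropies of $Z_T$, $(X,Z_T)$, $(Y,Z_T)$, $(X,Y,Z_T)$. Apart from the common factor $(-1)^{|T|-1}$, the set $T$ contributes $a-b-c+d$ on the left and $(a-b)+(a-c)-(a-d)$ on the right.
\end{proof}

\subsection{The criterion for independence}

Call a list of variables \emph{null} if $I$ vanishes on each of its sublists of length at least two. For a list of length $n$, these are $2^n-n-1$ equations.

\begin{thm}[{\cite[Theorem 2.2]{BTBG}}]\label{main}
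Let $X_1,\dots,X_n$ take values in arbitrary finite sets, with an arbitrary joint law. They are independent if and only if the list $X_1;\dots;X_n$ is null.
\end{thm}

\begin{proof}
The case $n=1$ is trivial, and $n=2$ is Lemma \ref{two}. Let $n\geq3$, and assume the theorem for all shorter lists.

Suppose the variables are independent. The proper sublists are independent, hence null. In \eqref{merge} take $X=X_1$, $Y=X_2$ and $Z=X_3;\dots;X_n$. Each term on the right is the information of $n-1$ independent variables, hence is zero. So $I(X_1;\dots;X_n)=0$ as well.

Suppose the list is null. Then so is the shorter list $(X_1,X_2);X_3;\dots;X_n$. Indeed, the only new sublists to check are the $(X_1,X_2);Z$ with $Z$ a nonempty sublist of $X_3;\dots;X_n$, and for these the other three terms of \eqref{merge} are zero. By induction $P=P_{\{1,2\}}\otimes P_3\otimes\dots\otimes P_n$, and $P_{\{1,2\}}=P_1\otimes P_2$ because $I(X_1;X_2)=0$.
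\end{proof}

\begin{remark}
Entropy enters this proof only through the two lemmas. Let $D(X;Y)$ be any real quantity that vanishes exactly on independent pairs, for instance the total variation distance from the joint law to the product of its marginals. Extend $D$ to longer ordered lists by taking \eqref{merge} as a recursive definition. The same proof shows that $X_1,\dots,X_n$ are independent if and only if $D(X_{i_1};\dots;X_{i_k})=0$ for all $i_1<\dots<i_k$ with $k\geq2$. In this form the variables may take values in any measurable spaces.
\end{remark}

\subsection{Information functions as coordinates}

For nonempty $S\subset[n]$, with complement $S^c$, consider three functions of $P$. The first is $H_S=H(X_S)$. The second is the information $I_S$ of the list of the $X_i$, $i\in S$. The third is this information conditioned on the remaining variables:
\begin{equation}\label{eta}
\eta_S=\sum_{T\subset S}(-1)^{|T|-1}\big(H_{T\cup S^c}-H_{S^c}\big),\qquad H_\emptyset=0.
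\end{equation}

\begin{lemma}\label{linear}
The three families $(H_S)$, $(I_S)$, $(\eta_S)$ differ by invertible linear maps that do not depend on $P$.
\end{lemma}

\begin{proof}
By \eqref{def}, $I_S$ is $\pm H_S$ plus terms indexed by smaller sets, which is an invertible triangular change. Next put $K_U=H_{[n]}-H_{U^c}$. Then $K_\emptyset=0$, and the inverse change is $H_U=K_{[n]}-K_{U^c}$. The signs in \eqref{eta} add up to zero, so the subtracted term $H_{S^c}$ may be replaced by $H_{[n]}$. This gives $\eta_S=\sum_{T\subset S}(-1)^{|T|}K_{S\setminus T}$, which is $K_S$ plus terms indexed by smaller sets.
\end{proof}

It therefore suffices to prove the next two theorems for the family $(H_S)$. For a binary word $x$, let $|x|$ be its number of ones.

\begin{thm}[{\cite[Theorem 2.3]{BTBG}}]\label{finite}
For $n$ binary variables, at most $2^{2^n-1}$ laws give prescribed values to all the $H_S$. The same holds for the $I_S$ and for the $\eta_S$.
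\end{thm}

\begin{proof}
We recover the $2^n-1$ marginals $P_S$ in order of increasing $|S|$, and show that each step leaves at most two choices. Let $f$ be the difference of two laws on $\{0,1\}^S$ with the same proper marginals. Then $f(x)+f(x')=0$ whenever $x$ and $x'$ differ in one place, so $f$ is a multiple of $(-1)^{|x|}$. Hence the candidates for $P_S$ lie on a segment. On a segment, the strictly concave function $H$ takes the prescribed value at most twice.
\end{proof}

We return to arbitrary finite sets $E_i$, each with at least two elements. This condition, implicit in \cite{BTBG}, is necessary for the next theorem, since otherwise some $H(X_i)$ is identically zero. Name two elements of each $E_i$ by $0$ and $1$, and define the following polynomials in $P$:
\[
A_S=\prod_{\substack{x\in\{0,1\}^S\\ |x|\text{ even}}}P_S(x),\qquad
B_S=\prod_{\substack{x\in\{0,1\}^S\\ |x|\text{ odd}}}P_S(x).
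\]

\begin{thm}[{\cite[Theorem 2.4]{BTBG}, with an explicit open set}]\label{gradients}
The strictly positive laws satisfying $A_S\neq B_S$ for every nonempty $S$ form a dense open subset of the simplex. On this set the $2^n-1$ functions $H_S$ have linearly independent gradients. The same holds for the $I_S$ and for the $\eta_S$.
\end{thm}

\begin{proof}
Let $P$ be strictly positive. A tangent vector to the simplex is a signed measure $v$ of total mass zero. Writing $v_T$ for its marginals, we have
\[
dH_T(v)=-\sum_xv_T(x)\ln P_T(x).
\]
For nonempty $S$, let $v^S$ be the product of the signed measures $\delta_0-\delta_1$ on the coordinates in $S$ and of the point masses $\delta_0$ on the others. Summing $v^S$ over any coordinate in $S$ gives zero. So $v^S$ is a tangent vector, and $dH_T(v^S)=0$ unless $S\subset T$. Moreover
\[
dH_S(v^S)=-\sum_{x\in\{0,1\}^S}(-1)^{|x|}\ln P_S(x)=\ln\frac{B_S}{A_S}.
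\]
When the sets are ordered by size, the matrix of the $dH_T(v^S)$ is thus triangular, and
\begin{equation}\label{det}
\det\big(dH_T(v^S)\big)_{S,T\neq\emptyset}=\prod_{S\neq\emptyset}\ln\frac{B_S}{A_S}.
\end{equation}
This proves the independence of the gradients on the stated set.

Finally, $A_S>0=B_S$ when $P_S$ is uniform on the binary words with $|x|$ even. Hence no $A_S-B_S$ vanishes identically on the affine hull of the simplex. Their product is a nonzero polynomial there, so its zero set is closed and has empty interior.
\end{proof}

\begin{remark}
For binary variables the simplex has dimension $2^n-1$, and the $v^S$ form a basis of its tangent space. Then \eqref{det} is the full Jacobian. So the information functions are smooth local coordinates at an interior law exactly when $A_S\neq B_S$ for all nonempty $S$.
\end{remark}

\section{Discussion}

The shortest earlier route to Theorem \ref{main} that we know uses the total correlations $G_S=\sum_{i\in S}H(X_i)-H_S$. For $|S|\geq2$ one has \cite[equations (5a), (5b)]{GSK}
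\[
G_S=\sum_{T\subset S,\ |T|\geq2}(-1)^{|T|}I_T,\qquad
I_S=\sum_{T\subset S,\ |T|\geq2}(-1)^{|T|}G_T.
\]
The deduction from these formulas is immediate, but it rests on two results about $n$ variables. The first is M\"obius inversion, which yields the formulas and requires a cancellation in a double sum over nested subsets. In \cite{BTBG} its place is taken by an induction and an alternating binomial sum, evaluated by differentiating $(1-x)^n$. The second result is that $G$ vanishes exactly for independent variables. This comes either from the equality case of Gibbs' inequality on the product space, or from Lemma \ref{two} by an induction that uses nonnegativity and the identity
\[
G(X;Y;Z)=G\big((X,Y);Z\big)+I(X;Y).
\]

Our proof runs an induction of this last kind directly on $I$. The whole theorem then costs about as much as the second ingredient alone, and the first ingredient disappears. What remains is the case $n=2$, which is part of the statement, and an identity between four numbers. As the theorem is elementary, the saving is modest in length and lies mainly in the prerequisites. The remark after Theorem \ref{main} makes this precise: the induction uses no inequality, no additivity of entropy and no symmetry of $I$.

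For Theorem \ref{finite}, the idea of using strict concavity along the one remaining direction belongs to \cite{BTBG}. We have only exhibited that direction, which replaces the appeal to Kellerer's marginal theorem and the separate analysis of two variables.

Theorem \ref{gradients} is deduced in \cite{BTBG} from Theorem \ref{finite}, by keeping two values of each variable. That route has to pass from finite fibres to a nonzero minor, and from a face of the simplex to its interior. Formula \eqref{det} avoids both steps and does not use Theorem \ref{finite}. Its factors are familiar in the theory of contingency tables. Up to sign they are the multivariate logistic parameters of Glonek and McCullagh \cite{GM}, a special case of the marginal log-linear parameters of Bergsma and Rudas \cite{BR}. The contrasts $(-1)^{|x|}$ and the treatment of marginals in increasing order are also standard in that theory.

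\section*{Abbreviations}

\begin{tabular}{@{}ll}
$H_S$ & joint entropy of the variables indexed by $S$\\
$I_S$ & their mutual information\\
$\eta_S$ & their mutual information given all the other variables\\
$G_S$ & their total correlation
\end{tabular}

\end{document}
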